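# Joint Tail Estimation of the Spectral Density for a Gaussian Random Field on a Grid: Minimax Constants and Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mean zero stationary Gaussian random field with spectral density $f(\lambda)=c|\lambda|^{-\theta}\{1+r(\lambda)\}$ is observed on a regular grid of $m^d$ points in the unit cube. The parameters $c>0$ and $\theta>d$ and the function $r$ are unknown. We construct one estimator of $(c,\theta)$ with the following properties. If $r$ tends to zero at infinity, it is consistent for both parameters, and its error for $\theta$ is $o_p(1/\log m)$, which cannot be improved under this assumption. If $r=o(|\lambda|^{-d/2})$, it is jointly asymptotically normal. We then consider classes in which $|r(\lambda)|\le L|\lambda|^{-\beta}$ at high frequencies, the low-frequency mass is bounded and $(c,\theta)$ lies in a compact rectangle. Without knowing $\beta$ or $L$, the estimator attains the asymptotic minimax mean squared error for $\theta$ and $\log c$, constant included, for every $L>0$ and every positive $\beta\ne d/2$. At $\beta=d/2$ it has the optimal rate, and it has the optimal constant among estimators that are exactly minimax for some larger $\beta$.

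*Keywords:* adaptive estimation, aliasing, fixed-domain asymptotics, fractal index, Gaussian random fields, microergodic parameter, minimax risk

## 1. Introduction

Let $Z$ be a real, mean zero, stationary Gaussian random field on $\mathbb R^d$ with covariance function
$$K(x)=\int_{\mathbb R^d}\exp(i\lambda^Tx)f(\lambda)\,d\lambda .$$
Suppose that, for some $c>0$ and $\theta>d$,
$$f(\lambda)=c|\lambda|^{-\theta}\{1+r(\lambda)\},\qquad r(\lambda)\to0\ \text{ as }|\lambda|\to\infty. \tag{1}$$
We estimate $c$ and $\theta$ from the $N=m^d$ values $Z(j/m)$, $j\in\{1,\dots,m\}^d$, without a model for $r$.

Wu, Lim and Xiao (2013), hereafter WLX, studied this problem by a local Whittle method, under derivative bounds on $f$. Their limit theorems concern one parameter with the other known. The stated errors are of order $m^{-\gamma}$ for $c$ and $m^{-\gamma}/\log m$ for $\theta$, with $\gamma<d/(d+2)$. When both parameters are unknown, they obtain an error $O_p(1/\log m)$ for $\theta$ and no consistency result for $c$.

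We show that (1) alone permits consistent estimation of both parameters. Our main result, Theorem 4, concerns classes of densities with $|r(\lambda)|\le L|\lambda|^{-\beta}$, defined in Section 2. Locally in $\theta$, the minimax mean squared error for $\theta$ is asymptotic to
$$L^2\kappa(\theta,\beta)^2m^{-2\beta}\quad(\beta<d/2),\qquad \frac{2}{Nv(\theta)}\quad(\beta>d/2),$$
with explicit $\kappa$ and $v$. For $\log c$ it is $(\log m)^2$ times larger. A single estimator attains all of these values, so not knowing $\beta$ and $L$ costs nothing asymptotically when $\beta\neq d/2$.

Section 2 gives the setting and Section 3 the estimator and theorems. Sections 4 and 5 contain examples and discussion. The proofs are in the appendices.

### 1.1. Tail behavior of the spectral density

The exponent $\theta$ determines the smoothness of $Z$, and $\theta-d$ is the fractal index when $\theta<d+2$. In the Matérn model, $c$ is a multiple of the microergodic parameter (Stein, 1999).

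The value $\beta=d/2$ is the threshold for square integrability of $|\lambda|^{-\beta}$ at infinity, and square integrability of the remainder is the usual sufficient condition for equivalence of Gaussian measures. Above this threshold, sampling error determines the risk. Below it, the risk is determined by aliasing: two densities with different tail parameters can give exactly the same law on the grid. The constant $\kappa$ measures how far apart such parameters can be.

### 1.2. Related works

The periodogram theory used by WLX is due to Stein (1995) and Lim and Stein (2008). Wu and Lim (2016) gave a bias-reduced estimator of $\theta$. Loh, Sun and Wen (2021) estimated both parameters of a Matérn field from irregular designs.

The strongest joint results we know are recent. Simas and Wallin (2026) prove local asymptotic normality and a joint limit for maximum likelihood on grids. They also allow misspecification under conditions that make the true and fitted measures equivalent. Castruccio (2026a, 2026b) treats densities with a power expansion up to relative order $d/2$, and proves efficiency of likelihood methods when that expansion is correctly modelled. The limit law in our Theorem 3 is therefore of a known form, and its contribution is the weak hypothesis. These results do not cover an unspecified remainder of order $\beta\le d/2$.

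For such remainders, the closest work is Lang and Roueff (2001). They obtain the minimax rate $m^{-\min(\beta,1/2)}$ for $d=1$ and $1<\theta<3$, over classes defined through the variogram. To our knowledge, the exact constants for $\beta<d/2$, their adaptive attainment, and Theorems 1 and 2 are new.

Several of our tools are borrowed. The pilot estimators use the dilation ratios of Istas and Lang (1997) and Kent and Wood (1997). Matching a linear estimator to a hardest pair of alternatives is the principle of optimal recovery (Donoho, 1994). Selection by comparing estimators goes back to Lepski (1990). Our information bound adapts an argument for Christoffel functions (Simon, 2009, building on work of Máté, Nevai and Totik).

## 2. Preliminaries

Let $\mathbb T=(-\pi,\pi]^d$. Functions on $\mathbb T$ are extended periodically, integrals without a domain are over $\mathbb T$, and $\langle u\rangle=(2\pi)^{-d}\int u$. We write $\|k\|$ for the maximum norm of a vector. For $\omega\in\mathbb T\setminus\{0\}$, put
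$$G_\theta(\omega)=\sum_{Q\in\mathbb Z^d}|\omega+2\pi Q|^{-\theta},\qquad \psi_\theta=\partial_\theta\log G_\theta,\qquad B_{\theta,\beta}=\frac{G_{\theta+\beta}}{G_\theta}.$$
The *lattice density* of $f$, that is, the spectral density of $j\mapsto Z(j/m)$, is
$$\bar f(\omega)=m^d\sum_Qf(m(\omega+2\pi Q))=s\,G_\theta(\omega)\{1+\rho(\omega)\},\qquad s=cm^{d-\theta},$$
where
$$\rho(\omega)=G_\theta(\omega)^{-1}\sum_Q|\omega+2\pi Q|^{-\theta}\,r(m(\omega+2\pi Q)). \tag{2}$$

**Assumption 1.** *The function $f$ is even, nonnegative and integrable, and*

(A) *it satisfies (1);*

(B) *$\int_{y\le|\lambda|\le2y}|r(\lambda)|\,d\lambda=o(y^{d/2})$ as $y\to\infty$.*

Part (B) is used only for asymptotic normality. It holds if $r=o(|\lambda|^{-d/2})$. By the Cauchy–Schwarz inequality, it also holds if $r$ is square integrable at infinity.

We call $f$ *regular* if it satisfies all the spectral conditions of WLX. That is, (1) holds, $f\asymp(1+|\lambda|)^{-\theta}$, and $f$ is twice differentiable with derivatives of order $i=1,2$ that are $O(|\lambda|^{-\theta-i})$ at infinity. Our upper bounds do not need regularity.

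Fix $R,M>0$ and a compact rectangle $\mathcal K\subset(0,\infty)\times(d,\infty)$ with nonempty interior. For $\beta,L>0$, let $\mathcal F(\beta,L)$ be the set of spectral densities of the form (1) with
$$(c,\theta)\in\mathcal K,\qquad \int_{|\lambda|\le R}f\le M,\qquad |r(\lambda)|\le L|\lambda|^{-\beta}\ \text{ for }|\lambda|>R .$$
On this class, (2) gives
$$|\rho(\omega)|\le Lm^{-\beta}B_{\theta,\beta}(\omega)\qquad\text{for }\omega\in\mathbb T,\ m|\omega|>R. \tag{3}$$

We estimate integrals of $\bar f$ after one high-pass filtering. Set
$$\varepsilon=1/\log m,\qquad \ell=\lfloor\sqrt m\rfloor,\qquad \zeta=\exp(\sqrt{\log m}).$$
Thus $\zeta$ grows faster than any power of $\log m$ and more slowly than any power of $m$. Fix a smooth even $\chi:\mathbb R^d\to[0,1]$ that equals $0$ on $|x|\le1$ and $1$ on $|x|\ge2$. For $0<\delta\le1$, let $\chi_\delta$ be the periodic function equal to $\chi(\omega/\delta)$ on $\mathbb T$.

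A *weight* is a smooth, real, even, periodic function that vanishes on $|\omega|\le\varepsilon$. Write $w[k]=\langle w\cos(k^T\cdot)\rangle$ for Fourier coefficients. With $D=\{2\ell+1,\dots,m-2\ell\}^d$, define
$$X_j=\sum_{\|k\|\le\ell}\chi_{\varepsilon/2}[k]\,Z\Big(\frac{j+k}m\Big),\qquad C_k=\frac1{|D|}\sum_{j\in D}X_jX_{j+k},\qquad S(w)=\sum_{\|k\|\le\ell}w[k]\,C_k .$$
The statistic $S(w)$ uses only observed values and estimates $\int w\bar f$.

Let $S'$ be the same statistic computed from the subgrid $Z(\ell j/m)$, $j\in\{1,\dots,n\}^d$, where $n=\lfloor m/\ell\rfloor$. In forming $S'$, the cutoff, filter length and averaging set are those for side length $n$.

## 3. Main Results

We need three kinds of weights. For $t>d$, the first two are
$$u^0=\frac{\chi_\varepsilon}{\int\chi_\varepsilon},\qquad u_t^*=\frac{\chi_\varepsilon\,(\psi_t-\int u^0\psi_t)}{\int\chi_\varepsilon\,(\psi_t-\int u^0\psi_t)^2}.$$
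For the third, fix a smooth even probability density $\Lambda$ supported in the unit ball. Let $\Lambda_\varepsilon$ be the periodic version of $\varepsilon^{-d}\Lambda(\cdot/\varepsilon)$, and put
$$W_x=\tfrac12\{\Lambda_\varepsilon(\cdot-x)+\Lambda_\varepsilon(\cdot+x)\},\qquad x\in\mathcal X=\{x\in\varepsilon\mathbb Z^d\cap\mathbb T:|x|\ge2\varepsilon\}.$$
For $b\in\mathcal B=\varepsilon\mathbb Z\cap[0,d/2]$, choose $(x,y)\in\mathcal X^2$ to maximize
$$\frac{\int(W_x-W_y)\psi_t}{\int(W_x+W_y)B_{t,b}},\qquad\text{and set}\qquad u_{t,b}=\frac{W_x-W_y}{\int(W_x-W_y)\psi_t}. \tag{4}$$
Both $u_t^*$ and $u_{t,b}$ satisfy $\int u=0$ and $\int u\psi_t=1$. The estimator is computed in four steps.

1. Compute the two pilots
$$\tilde\theta=d+\log_2\frac{S(\chi_1(2\,\cdot))}{S(\chi_1)},\qquad \check\theta=d+\frac1{\log\ell}\log\frac{S'(\chi_1)}{S(\chi_1)} .$$

2. Compute the candidates
$$\hat\theta(u)=\tilde\theta+\frac{S(u/G_{\tilde\theta})}{S(u^0/G_{\tilde\theta})},\qquad \hat\theta_*=\hat\theta(u^*_{\tilde\theta}),\qquad \hat\theta_b=\hat\theta(u_{\tilde\theta,b})\quad(b\in\mathcal B).$$

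3. Let $\Gamma=\max_b|\hat\theta_b-\hat\theta_*|$. If $\Gamma\le\zeta N^{-1/2}$, put $\theta^\sharp=\hat\theta_*$. Otherwise put $\theta^\sharp=\hat\theta_b$, where $b\in\mathcal B$ is nearest to $-\log\Gamma/\log m$.

4. Let $\hat\theta$ be the point of $[\check\theta-1/\zeta,\check\theta+1/\zeta]$ nearest to $\theta^\sharp$, and let $\hat c=m^{\hat\theta-d}S(u^0/G_{\hat\theta})$.

Ties are broken by a fixed rule. If $\theta^\sharp$ is undefined, we take $\theta^\sharp=\check\theta$. A final estimate of $\theta$ or $\log c$ that is undefined, or exceeds $m$ in absolute value, is replaced by $0$. The construction does not use $\beta$, $L$, $R$, $M$ or $\mathcal K$.

**Theorem 1.** *Under Assumption 1 (A), $(\log m)(\hat\theta-\theta)\xrightarrow{p}0$ and $\hat c\xrightarrow{p}c$.*

This rate cannot be improved, even if $c$ is known and $f$ is regular.

**Theorem 2.** *Let $I\subset(d,\infty)$ be a nonempty open interval and let $0<\delta_m\to0$. For any estimators $\bar\theta_m$ based on $\{Z(j/m):\|j\|\le2m\}$, there is a regular $f$ with $c=1$ and $\theta\in I$ such that*
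$$\limsup_{m\to\infty}P_f\big(|\bar\theta_m-\theta|>\delta_m/\log m\big)>0 .$$

**Remark 1.** It follows that Theorem 4 of WLX needs an additional hypothesis, since as stated it gives a polynomial rate for every regular density. The centering in their equation (12) requires $\rho$ to be smaller than the stochastic error, and (1) does not ensure this. The larger grid in Theorem 2 covers the extra sites used by their differencing. Our proofs use no result of WLX.

Define
$$v(\theta)=\langle\psi_\theta^2\rangle-\langle\psi_\theta\rangle^2,\qquad \kappa_*(\theta)=\frac{\big\langle|\psi_\theta-\langle\psi_\theta\rangle|\,B_{\theta,d/2}\big\rangle}{v(\theta)},$$
$$\frac1{\kappa(\theta,\beta)}=\max_{x,y\in\mathbb T\setminus\{0\}}\frac{\psi_\theta(x)-\psi_\theta(y)}{B_{\theta,\beta}(x)+B_{\theta,\beta}(y)} . \tag{5}$$

**Theorem 3.** *Under Assumption 1 (A) and (B),*
$$\sqrt N\begin{pmatrix}\hat\theta-\theta\\ \log(\hat c/c)-(\log m-\langle\psi_\theta\rangle)(\hat\theta-\theta)\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}2/v(\theta)&0\\0&2\end{pmatrix}\right).$$

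For the main theorem, put
$$e_m(\theta)^2=\begin{cases}L^2\kappa(\theta,\beta)^2m^{-2\beta},&\beta<d/2,\\ \{2/v(\theta)+L^2\kappa_*(\theta)^2\}/N,&\beta=d/2,\\ 2/\{Nv(\theta)\},&\beta>d/2.\end{cases} \tag{6}$$
For an estimator $\bar\theta$ of $\theta$, or $\bar c>0$ of $c$, the normalized maximum risk $\mathcal R_m(\beta,L)$ is, respectively,
$$\sup_{f\in\mathcal F(\beta,L)}\frac{E_f(\bar\theta-\theta)^2}{e_m(\theta)^2}\qquad\text{or}\qquad \sup_{f\in\mathcal F(\beta,L)}\frac{E_f\log^2(\bar c/c)}{e_m(\theta)^2(\log m)^2}.$$

**Theorem 4.** *The following statements hold for each of the two parameters.*

(a) *For all $\beta,L>0$, the estimators $\hat\theta$ and $\hat c$ satisfy $\limsup_m\mathcal R_m(\beta,L)\le1$.*

(b) *If $\beta\ne d/2$, every sequence of estimators satisfies $\liminf_m\mathcal R_m(\beta,L)\ge1$.*

(c) *Every sequence of estimators satisfies $\liminf_m\mathcal R_m(d/2,L)>0$. If it satisfies $\limsup_m\mathcal R_m(\beta',L')\le1$ for some $\beta'>d/2$ and $L'>0$, then $\liminf_m\mathcal R_m(d/2,L)\ge1$ for every $L>0$.*

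*The lower bounds remain true when the suprema are restricted to regular densities.*

**Remark 2.** Since $\mathcal K$ can be arbitrarily small, $e_m(\theta)^2$ is the local minimax risk at every $\theta$ when $\beta\ne d/2$. The competing estimators in (b) may depend on the class.

**Remark 3.** Step 3 need not estimate $\beta$ consistently. Let $\beta<d/2$. If $\Gamma$ is much smaller than $m^{-\beta}$, all candidates agree to the required accuracy. If it is not, its size reveals $\beta$. This is why adaptation has no cost.

We finally treat the two problems considered by WLX. When $\theta$ is known, take as candidates for $\log c$
$$\log S(u/G_\theta)+(\theta-d)\log m. \tag{7}$$
When $c$ is known, take as candidates for $\theta$
$$\tilde\theta-\frac{\log S(u/G_{\tilde\theta})+(\tilde\theta-d)\log m-\log c}{\log m-\int u\psi_{\tilde\theta}}. \tag{8}$$
In both cases replace $u^*_{\tilde\theta}$ by $u^0$, and replace $u_{\tilde\theta,b}$ by the $W_x$, $x\in\mathcal X$, that minimizes $\int W_xB_{\tilde\theta,b}$. Apply Step 3 and the convention on final estimates. Call the results $\log\hat c_1$ and $\hat\theta_1$.

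**Theorem 5.** *Under Assumption 1 (A) and (B), both $\sqrt N\log(\hat c_1/c)$ and $\sqrt N(\log m)(\hat\theta_1-\theta)$ converge in distribution to $\mathcal N(0,2)$.*

*Let $e_m'$ be given by (6) with $(v,\kappa,\kappa_*)$ replaced by $(1,\min B_{\theta,\beta},\langle B_{\theta,d/2}\rangle)$. When one parameter is known and interior to its range, Theorem 4 holds for the other, with estimator $\hat c_1$ or $\hat\theta_1$. The risk is then normalized by $(e'_m)^2$ for $\log c$, and by $(e'_m/\log m)^2$ for $\theta$.*

## 4. Examples

The damped oscillation density on $\mathbb R$ used by WLX and the Matérn density both have $r=O(|\lambda|^{-2})$. Theorem 3 applies to the former, and to the latter for $d\le3$. It still applies after any even, nonnegative, integrable modification on a bounded set, so poles and spectral gaps are allowed.

Now add to such a field an independent field whose spectral density is $O(|\lambda|^{-\theta-\beta})$, with $0<\beta<d/2$, and is otherwise arbitrary. The remainder may then behave like $|\lambda|^{-\beta}(1+\cos\log|\lambda|)$, which has no power expansion. Theorem 4 gives the rate $m^{-\beta}$ for $\hat\theta$. If instead $r\sim1/\log|\lambda|$, no class $\mathcal F(\beta,L)$ contains $f$, but both estimators remain consistent by Theorem 1.

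## 5. Discussion

For $\beta>d/2$ the optimal weight uses almost all frequencies. For $\beta<d/2$ it uses two narrow bands, or one band if a parameter is known. Estimation near a fixed nonzero frequency, as proposed by WLX, is thus exactly minimax in the latter case if the frequency is chosen correctly. The smooth filter also removes the need for a differencing order or a known upper bound on $\theta$.

The results have three limitations. The unrestricted minimax constant at $\beta=d/2$ is not determined. The theory is asymptotic, the tuning sequences were chosen to simplify the proofs, and we report no simulations. Finally, when the remainder has a known form, as for the Matérn model with $d\ge5$, a method that models it can converge faster than the rate for $\mathcal F(\beta,L)$.

## Appendix A. The properties of $G_\theta$ and the weights

We write $\tilde O(x)$ for $O(x(\log m)^C)$ with some constant $C$. Let $\|w\|_*$ be the largest supremum norm of the derivatives of $w$ of order at most $3d$. In this appendix, bounds are uniform for $\theta,\theta',t$ in compact subsets of $(d,\infty)$ and $b,b'$ in compact subsets of $[0,\infty)$.

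**Lemma 1.** *On $\mathbb T\setminus\{0\}$ the following hold.*

(a) *$G_\theta\asymp|\omega|^{-\theta}$, $B_{\theta,b}\asymp|\omega|^{-b}$ and $\psi_\theta=-\log|\omega|+O(1)$. Each derivative in $(\theta,\omega)$ of $G_\theta$, $1/G_\theta$ or $\psi_\theta$ is $O(|\omega|^{-C})$ for some $C$.*

(b) *$|\log(B_{\theta,b}/B_{\theta',b'})|\le C(|\theta-\theta'|+|b-b'|)(1+|\log|\omega||)$.*

(c) *For fixed $\beta>0$, the quantities $v$, $\kappa_*$, $\kappa$ and $\min B_{\theta,\beta}$ are finite, positive and continuous in $\theta$. The extrema defining the last two are attained at points bounded away from $0$.*

*Proof.* We have $G_\theta=|\omega|^{-\theta}+H_\theta$, where the sum $H_\theta$ over $Q\ne0$ is positive and smooth in $(\theta,\omega)$ on the closed cube. This gives (a). Part (b) follows by integrating the bound on $\psi_\theta$.

By (a), $\psi_\theta$ is nonconstant, and dominated convergence gives (c) for $v$ and $\kappa_*$. Also by (a), there are fixed $x_0,y_0\ne0$ with $\psi_\theta(x_0)-\psi_\theta(y_0)\ge1$. Hence the supremum in (5) is bounded away from zero. With $\delta=\min(|x|,|y|)$, the ratio in (5) is $O(\delta^\beta(1+|\log\delta|))$. The supremum may therefore be taken over a fixed compact set away from $0$, where the ratio is jointly continuous. The same holds for $\min B_{\theta,\beta}$, since $B_{\theta,\beta}\to\infty$ at $0$. □

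**Lemma 2.** *The functions $u^0$, $u_t^*$, $\partial_tu_t^*$, $W_x$ and $u_{t,b}$ have $\|\cdot\|_*=\tilde O(1)$. If $0<\beta<d/2$ and $|t-\theta|+|b-\beta|\le3/\sqrt{\log m}$, then*
$$\int|u_{t,b}|B_{\theta,\beta}\le\kappa(\theta,\beta)+o(1),$$
*and the $W_x$ minimizing $\int W_xB_{t,b}$ satisfies $\int W_xB_{\theta,\beta}\le\min B_{\theta,\beta}+o(1)$.*

*Proof.* The denominator of $u_t^*$ tends to $(2\pi)^dv(t)$. Let $J$ be the maximum in (4). Taking grid points near $x_0$ and $y_0$ shows that $J$ is bounded away from zero. So is $B_{t,b}$, and hence so is the denominator of $u_{t,b}$. The norm bounds now follow from Lemma 1(a).

Taking grid points near a maximizing pair in (5) gives $J\ge1/\kappa(\theta,\beta)-o(1)$, by uniform continuity. Moreover, $\int|u_{t,b}|B_{t,b}\le1/J$. By Lemma 1(b), $B_{\theta,\beta}/B_{t,b}\to1$ uniformly on $|\omega|\ge\varepsilon$. This proves the first inequality. The second follows in the same way, using a grid point near a minimizer of $B_{\theta,\beta}$. □

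## Appendix B. Proofs of Theorems in Section 3

Bounds refer either to a fixed $f$ satisfying Assumption 1 (A) or to a class $\mathcal F(\beta,L)$. In the second case they are uniform over the class, so $f$ may vary with $m$. We take $m$ large throughout. For a weight $w$, put
$$\xi(w)=s^{-1}\Big\{S(w)-\int w\bar f\Big\}.$$

**Lemma 3.** (a) *There is an event $\Omega_m$, with $P(\Omega_m^c)=O(m^{-p})$ for every $p$, on which $|\xi(w)|\le\|w\|_*\tilde O(N^{-1/2})$ for all weights $w$ simultaneously.*

(b) *Let $w=w_m$ be nonrandom weights with $\|w\|_*=\tilde O(1)$ and $\int w^2G_\theta^2=O(1)$. Then*
$$E\xi(w)=o(N^{-1/2}),\qquad N\operatorname{Var}\xi(w)=2(2\pi)^d\int w^2G_\theta^2+o(1).$$
*If the last expression converges, $\sqrt N\xi(w)$ converges to the centered normal law with that variance.*

*Proof.* Let $\varphi$ be the Fourier series of $\chi_{\varepsilon/2}$ truncated to $\|k\|\le\ell$. Integration by parts gives
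$$\sup|\varphi-\chi_{\varepsilon/2}|=O(m^{-p})\ \text{ for every }p, \tag{B.1}$$
$$\sum_k|w[k]|\le C\|w\|_*,\qquad\sum_{\|k\|>\ell}|w[k]|\le C\|w\|_*/N. \tag{B.2}$$
The field $X$ has spectral density $\varphi^2\bar f$. Put $g=\chi_{\varepsilon/2}^2\bar f$ and $g_0=\chi_{\varepsilon/2}^2G_\theta$. Since $\int\bar f$ is bounded and $1/s$ grows polynomially,
$$\int|\varphi^2\bar f-g|=sO(m^{-p})\ \text{ for every }p. \tag{B.3}$$
By (2), $g=sg_0\{1+o(1)\}$ uniformly. By Lemma 1, $g_0$ and its gradient are $\tilde O(1)$. Let $\Sigma$ be the covariance matrix of the values of $X$ that we use. Then
$$\|\Sigma\|_{\rm op}\le(2\pi)^d\sup g+N\int|\varphi^2\bar f-g|=s\tilde O(1).$$

(a) Write $C_k=X^TA_kX$, with $A_k$ symmetric, $\|A_k\|_{\rm op}\le|D|^{-1}$ and $\|A_k\|_{\rm HS}\le|D|^{-1/2}$. Then $\operatorname{Var}C_k=s^2\tilde O(1/N)$. A centered Gaussian quadratic form $U$ satisfies $\|U\|_{L^p}\le(p-1)\|U\|_{L^2}$ for $p\ge2$ (Janson, 1997, Chapter 5). Apply Markov's inequality with $p=(\log m)^2$ and a union bound over $k$. Together with (B.3), this gives an event of the required probability on which
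$$\max_{\|k\|\le\ell}\Big|C_k-\int e^{ik^T\omega}g\Big|=s\tilde O(N^{-1/2}).$$
Since $w\bar f=wg$, part (a) follows from (B.2).

(b) By (B.2) and (B.3), $E\xi(w)=\tilde O(1/N)$. Let
$$\Phi(x)=(2\pi)^{-d}|D|^{-1}\Big|\sum_{j\in D}e^{ij^Tx}\Big|^2 .$$
This Fejér kernel satisfies $\int\Phi=1$, $\Phi\le N$ and $\int|x|\Phi=\tilde O(1/m)$. Let $w_\ell$ be the truncated Fourier series of $w$. The Gaussian fourth-moment formula gives
$$\operatorname{Var}S(w)=\frac{(2\pi)^d}{2|D|}\iint\Phi(x-y)\{w_\ell(x)+w_\ell(y)\}^2(\varphi^2\bar f)(x)(\varphi^2\bar f)(y)\,dx\,dy .$$
Replacing $\varphi^2\bar f$ by $g$ and $w_\ell$ by $w$ changes the double integral by $o(s^2)$. The integrand is nonnegative, so replacing $g$ by $sg_0$ changes it by a factor $1+o(1)$. By the gradient bounds, the resulting integral is $s^2\{4\int w^2G_\theta^2+\tilde O(1/m)\}$. Since $|D|/N\to1$, the variance formula follows.

Finally, $\sqrt N\{\xi(w)-E\xi(w)\}$ has the law of $\sum_i\mu_i(U_i^2-1)$, where the $U_i$ are independent standard normal and
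$$\max_i|\mu_i|\le C\sqrt N\,\|w\|_*\|\Sigma\|_{\rm op}/(s|D|)\to0 .$$
Lyapunov's theorem gives the normal limit. □

The same proof applies to $S'$, with $n^d$ in place of $N$, scale $s\ell^{\theta-d}$, and $m/\ell$ in place of $m$ in (2). From now on, $\Omega_m$ is the intersection of the events for $S$ and $S'$. All error bounds on $\Omega_m$ are nonrandom.

**Proof of Theorem 1.** By (2), $\rho\to0$ uniformly on $|\omega|\ge\varepsilon$. On $\Omega_m$, Lemma 3 therefore gives
$$S'(\chi_1)/S(\chi_1)=\ell^{\theta-d}\{1+o(1)\}.$$
Hence $\check\theta-\theta=o(1/\log m)$, and the same holds for $\hat\theta$ by Step 4. By Lemma 1, $G_\theta/G_{\hat\theta}\to1$ uniformly on $|\omega|\ge\varepsilon$. Thus, on $\Omega_m$,
$$\frac{\hat c}c=m^{\hat\theta-\theta}\Big\{\int u^0\frac{G_\theta}{G_{\hat\theta}}(1+\rho)+\xi(u^0/G_{\hat\theta})\Big\}\to1.\qquad\square$$

**Proof of Theorem 2.** Suppose that the probability in the theorem tends to zero for every regular $f$ with $c=1$ and $\theta\in I$. We use the familiar diagonal construction for slow rates.

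Fix $\theta_0$ and $\alpha>0$ with $[\theta_0,\theta_0+\alpha]\subset I$. For increasing numbers $A_i\ge e$, put
$$\alpha_i=\frac{\alpha2^{-i}}{\log A_i},\qquad\theta_k=\theta_0+\sum_{i=1}^k\alpha_i,$$
$$\log f_k(\lambda)=-\frac12\Big\{\theta_0+\sum_{i=1}^k\alpha_i\chi(\lambda/A_i)\Big\}\log(1+|\lambda|^2),\qquad0\le k\le\infty .$$
The function $\log f_k+\frac12\theta_k\log(1+|\lambda|^2)$ is the sum over $i\le k$ of
$$\tfrac12\alpha_i\{1-\chi(\lambda/A_i)\}\log(1+|\lambda|^2).$$
The $i$th term has compact support, and its derivatives of order $j=0,1,2$ are bounded by $C2^{-i}(1+|\lambda|)^{-j}$. So every $f_k$, including $f_\infty$, is regular with parameters $(1,\theta_k)$.

Fix $p$ with $p(\theta_0-d)>\theta_0+\alpha$, and suppose that $A_{k+1}=m^p$. The covariances under $f_k$ and $f_\infty$ then differ by $O(m^{-p(\theta_0-d)})$. Both lattice densities are at least $C^{-1}m^{d-\theta_0-\alpha}$. The covariance matrices of the data therefore satisfy
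$$\|\Sigma_k^{-1/2}(\Sigma_\infty-\Sigma_k)\Sigma_k^{-1/2}\|_{\rm HS}=O(m^{\theta_0+\alpha-p(\theta_0-d)})\to0 .$$
Hence the total variation distance between the two laws tends to zero, uniformly in the other $A_i$.

Given $A_1,\dots,A_k$, choose $m=m_k>m_{k-1}$ and set $A_{k+1}=m^p$. Take $m$ so large that this distance is at most $1/4$, that $2\delta_m<\alpha2^{-k-1}/p$, and that
$$P_{f_k}(|\bar\theta_m-\theta_k|\le\delta_m/\log m)\ge3/4 .$$
Then $\theta_\infty-\theta_k\ge\alpha_{k+1}>2\delta_m/\log m$. It follows that $P_{f_\infty}(|\bar\theta_m-\theta_\infty|>\delta_m/\log m)\ge1/2$ for every $m=m_k$, a contradiction. □

For Theorems 3–5 we need an expansion. Put $\Delta=m^{-\min(\beta,d/2)}$ on $\mathcal F(\beta,L)$, and $\Delta=N^{-1/2}$ under Assumption 1 (A) and (B). Write
$$\mathcal E(u)=\int u\rho+\xi(u/G_\theta).$$

**Lemma 4.** *Under Assumption 1 (A) and (B), and uniformly on $\mathcal F(\beta,L)$ if $\beta>d/2$,*
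$$\int_{\mathbb T\cap\{|\omega|\ge\varepsilon\}}(1+|\psi_\theta|)|\rho|=o(N^{-1/2}). \tag{B.4}$$
*In every case in which $\Delta$ is defined, the following hold on $\Omega_m$. If $t-\theta=\tilde O(\Delta)$ and $u$ is a weight with $\|u\|_*=\tilde O(1)$, both possibly random, then $\mathcal E(u)=\tilde O(\Delta)$ and*
$$s^{-1}S(u/G_t)=\int u+(\theta-t)\int u\psi_t+\mathcal E(u)+\tilde O(\Delta^2). \tag{B.5}$$
*Moreover, $\tilde\theta-\theta=\tilde O(\Delta)$ and $\hat\theta=\theta^\sharp$. The candidates of Step 2 and $\hat c$ satisfy*
$$\hat\theta(u)-\theta=\mathcal E(u)+\tilde O(\Delta^2), \tag{B.6}$$
$$\log(\hat c/c)=(\hat\theta-\theta)\{\log m-\langle\psi_\theta\rangle+o(1)\}+\mathcal E(u^0)+\tilde O(\Delta^2). \tag{B.7}$$

*Proof.* By (2) and Lemma 1, the integral in (B.4) is at most
$$C\int_{x\in\mathbb R^d,\,|x|\ge\varepsilon}(1+|\log|x||)\min(1,|x|^{-\theta})\,|r(mx)|\,dx .$$
Condition (B) holds uniformly on $\mathcal F(\beta,L)$ when $\beta>d/2$. Since $m\varepsilon\to\infty$, it gives
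$$\int_{2^i\le|x|\le2^{i+1}}|r(mx)|\,dx=o(N^{-1/2})\,2^{id/2}$$
uniformly for $2^i\ge\varepsilon/2$. The series $\sum_{i\in\mathbb Z}(1+|i|)\min(1,2^{-i\theta})2^{id/2}$ converges, which proves (B.4).

By (B.4), or by (3) when $\beta\le d/2$, the integral of $|\rho|$ over $|\omega|\ge\varepsilon$ is $O(\Delta)$. With Lemma 3(a), this gives $\mathcal E(u)=\tilde O(\Delta)$. Next,
$$s^{-1}S(u/G_t)=\int u\,\frac{G_\theta}{G_t}(1+\rho)+\xi(u/G_t).$$
On the support of $u$ we have $G_\theta/G_t=1+(\theta-t)\psi_t+\tilde O(\Delta^2)$. Also $\|u/G_t-u/G_\theta\|_*=\tilde O(\Delta)$. These two facts give (B.5).

Unfolding the sum that defines $G_\theta$ gives
$$\int\chi_1(2\omega)G_\theta(\omega)\,d\omega=\int_{\mathbb R^d}\chi_1(2x)|x|^{-\theta}dx=2^{\theta-d}\int\chi_1G_\theta .$$
Hence $\tilde\theta-\theta=\tilde O(\Delta)$. Taking $t=\tilde\theta$ in (B.5) and using Lemma 2 gives (B.6).

The same bounds on the subgrid give $\check\theta-\theta=\tilde O(\Delta^{1/2})$. Thus $\theta^\sharp-\check\theta=o(1/\zeta)$, and so $\hat\theta=\theta^\sharp$. Finally,
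$$\log(\hat c/c)=(\hat\theta-\theta)\log m+\log\{s^{-1}S(u^0/G_{\hat\theta})\}.$$
Now (B.7) follows from (B.5) with $t=\hat\theta$, because $\int u^0\psi_{\hat\theta}=\langle\psi_\theta\rangle+o(1)$. □

**Proof of Theorem 3.** Whenever $\Delta=N^{-1/2}$, (B.6) gives $\Gamma=\tilde O(N^{-1/2})$, so Step 3 selects $\hat\theta_*$. By Lemma 2, $\|u^*_{\tilde\theta}-u^*_\theta\|_*=\tilde O(N^{-1/2})$. Therefore, on $\Omega_m$,
$$\hat\theta-\theta=\int u_\theta^*\rho+\xi(u^*_\theta/G_\theta)+\tilde O(1/N). \tag{B.8}$$
The nonrandom weights $u^*_\theta$ and $u^0$ are bounded in absolute value by $C(1+|\psi_\theta|)$, and pointwise
$$u_\theta^*\to\frac{\psi_\theta-\langle\psi_\theta\rangle}{(2\pi)^dv(\theta)},\qquad u^0\to(2\pi)^{-d}. \tag{B.9}$$
By (B.4), their integrals against $\rho$ are $o(N^{-1/2})$. By dominated convergence, for real $a_1,a_2$,
$$2(2\pi)^d\int(a_1u_\theta^*+a_2u^0)^2\to2a_1^2/v(\theta)+2a_2^2 .$$
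The theorem follows from Lemma 3(b), (B.7), (B.8) and the Cramér–Wold device. □

**Proof of Theorem 4(a).** The final estimates are bounded by $m$, so $\Omega_m^c$ contributes a negligible amount to each risk.

*The case $\beta\ge d/2$.* Here (B.8) applies. Its stochastic term has mean $o(N^{-1/2})$ and variance $\{2/v(\theta)+o(1)\}/N$. Its first term is nonrandom. For $\beta>d/2$ that term is $o(N^{-1/2})$, by (B.4). For $\beta=d/2$ its absolute value is at most $\{L\kappa_*(\theta)+o(1)\}N^{-1/2}$, by (3) and (B.9). This proves the bound for $\hat\theta$.

*The case $\beta<d/2$.* We work on $\Omega_m$. Call $b\in\mathcal B$ *good* if $|b-\beta|\le2/\sqrt{\log m}$. Good points exist because $\mathcal B$ has mesh $\varepsilon$. By (B.6), (3) and Lemmas 2 and 3(a), uniformly over good $b$,
$$|\hat\theta_b-\theta|\le Lm^{-\beta}\int|u_{\tilde\theta,b}|B_{\theta,\beta}+\tilde O(N^{-1/2}+m^{-2\beta})\le\{1+o(1)\}e_m(\theta).$$
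All candidates have error $\tilde O(m^{-\beta})$, so $\Gamma\le\zeta m^{-\beta}$.

If $\Gamma\le m^{-\beta}/\zeta$, every candidate is within $2\Gamma=o(m^{-\beta})$ of a good one. Otherwise $\Gamma>m^{-\beta}/\zeta>\zeta N^{-1/2}$, and
$$\Big|-\frac{\log\Gamma}{\log m}-\beta\Big|\le\frac{\log\zeta}{\log m}=\frac1{\sqrt{\log m}} .$$
Step 3 then selects a good $b$. In both cases $|\hat\theta-\theta|\le\{1+o(1)\}e_m(\theta)$.

*The estimator of $c$.* For every $\beta$, Lemma 3(b) gives $\|\mathcal E(u^0)\|_{L^2}=O(\Delta)$, and $\Delta\asymp e_m(\theta)$. Dividing (B.7) by $\log m$ transfers the bound from $\hat\theta$ to $\log\hat c$. □

For the lower bounds, fix an interior point $(c_0,\theta_0)$ of $\mathcal K$. Choose a smooth, even, positive function $q$ with
$$q(\lambda)=|\lambda|\ \text{ for }|\lambda|\ge R,\qquad c_0\int_{|\lambda|\le R}q^{-\theta_0}<M .$$
This is possible by making $q$ large on most of the ball. For bounded numbers $a,a'$, which may depend on $m$, and for $z=o(1/\log m)$, put
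$$\theta_z=\theta_0+za',\qquad c_z=c_0e^{z(a+a'\log m)},\qquad f_z=c_zq^{-\theta_z}. \tag{B.10}$$
These densities are regular, and for large $m$ they belong to every $\mathcal F(\beta,L)$. With $s_z=c_0m^{d-\theta_0}e^{za}$, their lattice densities are
$$p_z(\omega)=s_z\sum_Q\{q(m(\omega+2\pi Q))/m\}^{-\theta_z}.$$
On $\mathbb T$ we have $C^{-1}/m\le q(m\omega)/m\le C$, and the term $Q=0$ is comparable to the whole sum. Consequently,
$$\partial_z\log p_z=O(\log m),\qquad\partial_z^2\log p_z=O(\log^2m)\qquad\text{on }\mathbb T, \tag{B.11}$$
$$p_z=s_zG_{\theta_z},\qquad\partial_z\log p_z=a+a'\psi_{\theta_z}\qquad\text{for }m|\omega|\ge R. \tag{B.12}$$
We also put $\eta(\lambda)=1-\chi(\lambda/m^2)$. This cutoff keeps the perturbed densities below regular.

**Lemma 5.** *The Fisher information for $z$ in the observations is at most $\frac N2\{\langle(a+a'\psi_{\theta_0})^2\rangle+o(1)\}$, uniformly for $|z|\le N^{-1/4}$.*

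*Proof.* Put $h=\partial_z\log p_z$. Let $\mathcal V$ be the span in $L^2(p_z)$ of the functions $e^{ij^T\omega}$, $j\in\{1,\dots,m\}^d$. Let $P_1,\dots,P_N$ be an orthonormal basis of $\mathcal V$, and put $\Pi=\sum_i|P_i|^2$, so that $\int\Pi p_z=N$. With $\Sigma_z$ the covariance matrix of the data, Bessel's inequality bounds the information:
$$\frac12\operatorname{tr}\{(\Sigma_z^{-1}\partial_z\Sigma_z)^2\}=\frac12\sum_{i,j}\Big|\int hP_i\bar P_jp_z\Big|^2\le\frac12\int h^2\Pi p_z .$$

By the Cauchy–Schwarz inequality, $\Pi(\omega)\ge|P(\omega)|^2/\int|P|^2p_z$ for every nonzero $P\in\mathcal V$. Put $\delta=\varepsilon^3$, and now let $\varphi$ be the truncated Fourier series of $\chi_{\delta/2}$. The analogue of (B.1) holds. For $|\omega|\ge\delta$, take
$$P(x)=\varphi(x)\sum_{j\in D}e^{ij^T(x-\omega)}\in\mathcal V .$$
Then $|P(\omega)|^2=|D|^2\{1+O(1/m)\}$. As in the proof of Lemma 3,
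$$\int|P|^2p_z=(2\pi)^d|D|\int\Phi(x-\omega)(\varphi^2p_z)(x)\,dx=(2\pi)^d|D|\,\{p_z(\omega)+s_z\tilde O(1/m)\}.$$
Since $p_z\ge s_z/C$ and $|D|/N=1-O(m^{-1/2})$, we obtain
$$\Pi p_z\ge(2\pi)^{-d}N(1-Cm^{-1/2})\,\mathbf 1_{\{|\omega|\ge\delta\}} .$$
The left side has integral $N$, so the difference of the two sides has integral $O(N\delta)$. By (B.11) and (B.12),
$$\int h^2\Pi p_z\le N\langle(a+a'\psi_{\theta_z})^2\rangle+O(N\delta\log^2m).$$
The last term is $o(N)$, and $\theta_z\to\theta_0$. □

**Proof of Theorem 4(b) and (c).** All of $\psi$, $B$, $v$, $\kappa$ and $\kappa_*$ are evaluated at $\theta_0$. By Lemma 1(c), $e_m(\theta_z)/e_m(\theta_0)\to1$.

*The information bound.* Take $(a,a')=(-\langle\psi\rangle,1)$. Then
$$\theta_z=\theta_0+z,\qquad\log c_z=\log c_0+z(\log m-\langle\psi\rangle).$$
An estimator of either parameter thus defines an estimator $\bar z$ of $z$.

Give $z$ the prior density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$, with $\tau=N^{-1/4}$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least $(\bar J+\pi^2/\tau^2)^{-1}$, where $\bar J$ is the prior mean of the Fisher information. By Lemma 5, this is at least
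$$\{2+o(1)\}/(Nv). \tag{B.13}$$
This proves (b) for $\beta>d/2$ and the first assertion of (c).

*The case $\beta<d/2$.* By (5),
$$\sup(\kappa\psi-B)\le\inf(\kappa\psi+B).$$
Choose $-a$ between these two numbers and put $a'=\kappa$. Then
$$|a+a'\psi|\le B. \tag{B.14}$$
Fix $0<\sigma<1$ and let $z=\pm\sigma Lm^{-\beta}$. Let $H_z$ be the lattice density of $Lq^{-\beta}\eta f_z$, and define
$$h_z=\frac{p_0-p_z}{H_z},\qquad f_z^\dagger(\lambda)=f_z(\lambda)\{1+Lq(\lambda)^{-\beta}\eta(\lambda)h_z(\lambda/m)\}.$$
The function $h_z$ is smooth, even and periodic. The lattice density of $f^\dagger_z$ is therefore $p_z+h_zH_z=p_0$, for both signs of $z$.

We check that $f_z^\dagger\in\mathcal F(\beta,L)$. On $\mathbb T$, the dominance of the term $Q=0$ gives $H_z/p_z\asymp q(m\omega)^{-\beta}$, and (B.11) gives $p_0/p_z-1=\tilde O(m^{-\beta})$. Hence
$$|h_z(\omega)|\le\tilde O(m^{-\beta})\,q(m\omega)^\beta .$$
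In particular, $h_z=o(1)$ for $m|\omega|<R$. Since $q(m\omega)\le Cq(m(\omega+2\pi Q))$ for every $Q$, we also have $f_z^\dagger/f_z\to1$ uniformly. So $f_z^\dagger$ is positive and satisfies the mass constraint.

For $m|\omega|\ge R$, (B.11), (B.12) and Lemma 1(b) give
$$\frac{p_0}{p_z}-1=-z(a+a'\psi)+\tilde O(m^{-2\beta}),\qquad\frac{H_z}{p_z}=\{1+o(1)\}Lm^{-\beta}B .$$
Here the cutoff $\eta$ affects only terms with $|\omega+2\pi Q|\ge m$, whose relative contribution tends to zero. Since $B$ is bounded away from zero, (B.14) yields $|h_z|\le\sigma+o(1)$.

Thus $|h_z|\le1$ everywhere, and $f_z^\dagger\in\mathcal F(\beta,L)$ with parameters $(c_z,\theta_z)$. It is regular, being smooth, positive and equal to a power law for $|\lambda|\ge2m^2$.

The two densities give the same law to the data. Their exponents differ by $2\sigma L\kappa m^{-\beta}$, and their values of $\log c$ differ by $2\sigma Lm^{-\beta}(\kappa\log m+a)$. Under one of them, any estimator has root mean squared error at least half the corresponding difference. Letting $\sigma\uparrow1$ proves (b).

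*The second assertion of (c).* Return to the family and prior used for (B.13). Let $\bar z$ come from the given estimator and $\hat z$ from ours. Both attain (B.13) asymptotically, by hypothesis and by part (a), and their average cannot do better. The identity
$$\tfrac14(\bar z-\hat z)^2=\tfrac12(\bar z-z)^2+\tfrac12(\hat z-z)^2-\{\tfrac12(\bar z+\hat z)-z\}^2$$
therefore yields points $z_m\in[-\tau,\tau]$ with $E_{f_{z_m}}(\bar z-\hat z)^2=o(1/N)$.

Fix a smooth, even, periodic $h$ with $|h|\le1$ that vanishes near $0$. Put
$$f^h(\lambda)=f_{z_m}(\lambda)\{1+L|\lambda|^{-d/2}\eta(\lambda)h(\lambda/m)\}.$$
For large $m$ this is a regular member of $\mathcal F(d/2,L)$. Its lattice density is
$$p_{z_m}\big[1+LN^{-1/2}hB\{1+o(1)\}\big]=p_{z_m}\{1+O(N^{-1/2})\}.$$
The eigenvalues of its covariance matrix relative to that of $f_{z_m}$ are thus $1+\mu_i$, with $\mu_i=O(N^{-1/2})$. The second moment of the likelihood ratio is $\prod_i(1-\mu_i^2)^{-1/2}$, which is bounded. By the Cauchy–Schwarz inequality, $\sqrt N(\bar z-\hat z)\to0$ in probability under $f^h$ as well.

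By (B.7)–(B.9) and Lemma 3(b), it follows that under $f^h$,
$$\sqrt N(\bar z-z_m)\xrightarrow{d}\mathcal N\big(L\langle(\psi-\langle\psi\rangle)hB\rangle/v,\ 2/v\big).$$
By Fatou's lemma, the lower limit of $NE_{f^h}(\bar z-z_m)^2$ is at least the second moment of this law. Let $h$ tend almost everywhere to $\operatorname{sign}(\psi-\langle\psi\rangle)$. The second moment then tends to $2/v+L^2\kappa_*^2$, which proves (c). □

**Proof of Theorem 5.** The weights in (7) and (8) are nonnegative and integrate to one, so $\int u\psi_{\tilde\theta}=O(\log\log m)$. By (B.5), on $\Omega_m$ the errors of the candidates (7) and (8) are, respectively,
$$\mathcal E(u)+\tilde O(\Delta^2)\qquad\text{and}\qquad-\frac{\mathcal E(u)+\tilde O(\Delta^2)}{\{1+o(1)\}\log m}.$$

If $\Delta=N^{-1/2}$, Step 3 selects $u^0$. By Lemma 3(b), $\sqrt N\xi(u^0/G_\theta)$ has limit $\mathcal N(0,2)$, with convergence of the first two moments. The bias $\int u^0\rho$ is $o(N^{-1/2})$ whenever (B.4) holds. For $\beta=d/2$, its absolute value is at most $\{L\langle B_{\theta,d/2}\rangle+o(1)\}N^{-1/2}$.

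If $\beta<d/2$, Lemma 2 gives $|\mathcal E(u)|\le\{1+o(1)\}Lm^{-\beta}\min B_{\theta,\beta}$ for the weight attached to any good $b$. The selection argument in the proof of Theorem 4(a) applies unchanged, because $1/\zeta=o(1/\log m)$. This proves the limit laws and the upper bounds.

For the lower bounds, use (B.10) with $(a,a')=(1,0)$ when $\theta$ is known, and with $(a,a')=(1,-1/\log m)$ when $c$ is known. The known parameter is then constant in $z$. The unknown one is $\log c_0+z$ or $\theta_0-z/\log m$. Lemma 5 bounds the information by $\{1+o(1)\}N/2$, which gives (B.13) with $v=1$.

For $\beta<d/2$, multiply $(a,a')$ by $\min B$. Since $|\psi|\le CB$, (B.14) holds with $\{1+o(1)\}B$ on the right, and this suffices for the construction of $f_z^\dagger$.

For $\beta=d/2$, the argument for Theorem 4(c) gives the limit $\mathcal N(L\langle hB\rangle,2)$. Letting $h\to1$ almost everywhere completes the proof. □
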